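# A Characterization of the Low-Rank Functions that Admit an FPTAS Over a Polytope Given by a Separation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a non-negative function of a fixed number $k$ of linear forms over a polytope that is accessible only through a separation oracle. Mittal and Schulz gave a fully polynomial time approximation scheme (FPTAS) when the forms are positive and the function is monotone and of polynomial growth. We replace these assumptions by a necessary and sufficient condition. A class of objectives admits an FPTAS if and only if it admits one over explicitly described polytopes in $\mathbb{R}^k$ and its approximate Helly number $h$ is polynomially bounded. No monotonicity, convexity or continuity is assumed.

Our scheme makes $O(h\beta\log(h\beta))$ linear feasibility tests on the polytope, where $\beta$ bounds the bit length of the cuts. For every objective with $h>k+1$, every deterministic algorithm needs $h$ such tests in the worst case. For the class of Mittal and Schulz, and for a non-monotone extension of it, the dependence of the number of tests on $\epsilon$ drops from $\epsilon^{-k}$ to $\epsilon^{-(k-1)/2}\log(1/\epsilon)$, and this exponent is optimal. The remaining work is polynomial for fixed $k$, but we do not claim a smaller total running time.

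## 1 Introduction

Many non-convex optimization problems have a large number of variables but an objective that depends on only a few linear combinations of them. Such an objective is said to have low rank. Low rank alone does not make a problem tractable: minimizing a function of rank two over a polytope is already NP-hard (Pardalos and Vavasis 1991; Matsui 1996). In this paper we determine which objectives of fixed rank admit an FPTAS when the polytope is given by a separation oracle.

The problem is

$$\begin{array}{ll}\min & g(Ax)\\ \text{s.t.} & x\in P.\end{array}\tag{1}$$

Here $P\subseteq\mathbb{R}^n$ is a non-empty polytope and $A$ is a rational $k\times n$ matrix. The function $g$ is non-negative and is defined on a polytope $D\subseteq\mathbb{R}^k$ that contains $AP$. We write OPT for the infimum in (1). An FPTAS returns $x\in P$ with $g(Ax)\le(1+\epsilon)\mathrm{OPT}$, in time polynomial in the input size and $1/\epsilon$.

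The main theorem of Mittal and Schulz (2013) gives an FPTAS for fixed $k$ under three conditions:

1. $g$ is non-decreasing in each coordinate on $\mathbb{R}^k_+$;
2. there is a constant $c$ with $g(\lambda y)\le\lambda^c g(y)$ for all $y\in\mathbb{R}^k_+$ and $\lambda>1$;
3. $Ax$ is positive on $P$, say $AP\subseteq[m,M]^k$ with $m>0$.

Their scheme solves one linear feasibility problem over $P$ for each point of a geometric grid of size $O((\log(M/m)/\epsilon)^k)$. They also show that some assumption beyond low rank is unavoidable unless P = NP. We show that the right assumption concerns the number of constraints needed to certify an approximate lower bound.

**Definition 1.1** *Let $\mathcal{L}_N$ be the set of affine functions on $\mathbb{R}^k$ whose $k+1$ coefficients are integers in $[-N,N]$. For $F\subseteq\mathcal{L}_N$, put*

$$D(F)=\{y\in D:\ell(y)\ge0\text{ for all }\ell\in F\},\qquad \mathrm{val}(F)=\inf\{g(y):y\in D(F)\},$$

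*with $\inf\emptyset=\infty$. For $\epsilon\ge0$, the* $\epsilon$-Helly number $h_\epsilon(g,N)$ *is the least integer $h\ge k+1$ such that every $F\subseteq\mathcal{L}_N$ has a subset $F'$ with $|F'|\le h$ and $\mathrm{val}(F)\le(1+\epsilon)\mathrm{val}(F')$.*

This number is finite, non-decreasing in $N$ and non-increasing in $\epsilon$.

We work in the following computational model.

- The rank $k$ is fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$, and the degrees of polynomial bounds, may depend on $k$.
- The matrix $A$ and rational inequalities describing $D$ are part of the input.
- The objective has a size $|g|$, which includes the description of $D$. An oracle evaluates $g$ exactly at rational points, in time polynomial in $|g|$ and the length of the point.
- The polytope $P$ is well-described in the sense of Grötschel, Lovász, and Schrijver (1988). We know $n$ and a bound on the encoding length of each of its inequalities. All other access to $P$ is through a strong separation oracle.

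**Our results:** The paper makes four contributions.

1. **A necessary and sufficient condition for an FPTAS:** For an arbitrary class of objectives, problem (1) admits an FPTAS if and only if both of the following hold (Theorems 3.5 and 6.2).

   **(A)** There is an FPTAS for minimizing $g$ over a non-empty polytope $R\subseteq D$ that is given by an explicit list of inequalities in $k$ variables.

   **(B)** For $0<\epsilon\le 1$, the number $h_\epsilon(g,N)$ is bounded by a polynomial in $|g|$, $\log N$ and $1/\epsilon$.

   Conditions 1–3 imply (A) and (B), and neither of (A) and (B) implies the other. Necessity is unconditional, but it concerns oracle access. It is not an NP-hardness statement about explicit linear programs.

2. **A near-optimal number of tests for every objective:** Our scheme consults $P$ only by testing whether $\{x\in P:Ax=z\}$ is empty, receiving a cut from $\mathcal{L}_N$ if it is. With $h=h_\epsilon(g,N)$, it makes $O(h\log N\log(h\log N))$ tests, and it does not need to know $h$. Under (A), its ratio can be brought arbitrarily close to $1+\epsilon$ within the same bound. If $h>k+1$, a deterministic algorithm with ratio $1+\epsilon$ needs $h$ tests in the worst case, even if it is designed for that particular $g$ (Theorem 6.1).

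3. **Consequences for concrete classes:** Under Conditions 1–3, and also under a weaker condition without monotonicity, the number of tests grows with $1/\epsilon$ at most like $\epsilon^{-(k-1)/2}\log(1/\epsilon)$ (Section 4.1). The exponent is optimal already for multiplicative programming. For $r$ bi-linear terms in positive forms, the same scheme attains the exponent $r/2$ (Section 4.2). We also obtain an FPTAS for monotone combinations, of polynomial growth, of arbitrarily many positive ratios or recourse costs whose joint rank is fixed (Section 4.3).

4. **Quasi-concave functions:** For these, (A) holds automatically. A single algorithm, which uses only values of $g$ and returns an extreme point of $P$, is an FPTAS for every quasi-concave class that has one (Section 5).

The difficulty is that (A) and (B) do not supply a grid. For example, let $g$ equal 1 at the integer points of $[0,2^s]^k$ and 2 elsewhere. Then (A) holds by Lenstra (1983), and $h_\epsilon\le 2^k$ by Doignon (1973). Yet there are exponentially many isolated minimizers, and any one of them may be the only feasible one.

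We therefore build the grid from the cuts found so far. A cell of this grid fixes the approximate ratios between the slacks of those cuts. We take a nearly best point from each cell, and dispose of all these points with few tests by querying centerpoints. Then we rebuild the grid. The main step is to show that $O(\log N)$ rounds suffice, whatever $g$ is.

**Related work:** Earlier approximation schemes for (1) rest on sufficient conditions. Kelner and Nikolova (2007) and Goyal and Ravi (2013) treat quasi-concave objectives under Lipschitz or growth assumptions. Depetrini and Locatelli (2011) treat sums and products of a fixed number of ratios, and Locatelli (2013) treats more general compositions of ratios. Approximate convex Pareto sets, which Mittal and Schulz use in the quasi-concave case, are studied by Diakonikolas and Yannakakis (2008) and by Helfrich, Ruzika, and Thielen (2023). We know of no earlier necessary and sufficient condition for general objectives.

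The link between Helly numbers and optimization is well established; see Amenta (1994) and Basu et al. (2017). The algorithm of Clarkson (1995) reduces a problem to small subproblems, and De Loera et al. (2015) extend it to variables ranging over a closed set with finite Helly number. These algorithms scan an explicit list of constraints, whereas $AP$ can have exponentially many facets.

The closest work is that of Basu and Oertel (2017). They show that a probability measure on a closed set with Helly number $h$ has a centerpoint of depth $1/h$ in that set. They use this to bound the number of oracle calls in convex minimization over the set, and they compute centerpoints for convex bodies, lattices and mixed lattices. Har-Peled, Jones, and Rahul (2021) use centerpoints to classify an explicit finite point set against a separation oracle in two and three dimensions. They bound the number of queries from below by the size of a certificate. Our Lemmas 2.4 and 3.2 and Theorem 6.1 adapt these arguments.

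In our setting there is neither an explicit point set nor an accessible measure on the sublevel sets of $g$. The new ingredient that overcomes this is Lemma 3.4. Its proof draws on three familiar ideas: inferring signs from comparisons (Kane, Lovett, and Moran 2019), replacing a real vector by a short integer vector with the same signs (Frank and Tardos 1987), and measuring progress by a determinant of slack-scaled constraints (Vaidya 1996).

## 2 Preliminaries on Tests and Helly Numbers

Put $d=k+1$. We identify an affine function on $\mathbb{R}^k$ with its coefficient vector in $\mathbb{R}^d$, and call it a *form*. A form $\ell$ *cuts off* a point $y$ if $\ell(y)<0$. We write $\log$ for the binary logarithm and always assume $N\ge2$.

**Definition 2.1** *A* test *with bound $N$ takes a rational point $z\in D$. It returns either a point $x\in P$ with $Ax=z$, or a form in $\mathcal{L}_N$ that cuts off $z$ and is non-negative on $AP$.*

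Thus a test is a linear feasibility problem over $P$, with a certificate in the infeasible case. It is important that the length of the certificate does not depend on $z$.

**Lemma 2.2** *One can compute an integer $N$, with $\log N$ polynomial in the input size and $D\subseteq[-N,N]^k$, such that every test with bound $N$ can be performed in time polynomial in the input size and the length of $z$.*

*Proof.* We use the following result of Grötschel, Lovász, and Schrijver (1988, Chapter 6). Given a separation oracle for a well-described polytope, one can decide whether it is empty, and find a vertex minimizing a linear function, in oracle-polynomial time.

First apply this to $\{x\in P:Ax=z\}$. If that set is empty, consider

$$W=\{\ell\in[-1,1]^d:\ \ell(Ax)\ge0\text{ for all }x\in P\}.$$

This polytope is defined by the bounds on $\ell$ and one inequality for each vertex of $P$. Hence its vertices have encoding length bounded by a known polynomial in the input size. Separation over $W$ is linear optimization over $P$, so we can find a vertex of $W$ that minimizes $\ell(z)$. The minimum is negative, since $z\notin AP$. Clearing denominators gives the required form, with a bound $N$ independent of $z$. Enlarge $N$ so that $D\subseteq[-N,N]^k$. $\square$

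We use four further known facts.

- **Helly's theorem.** If finitely many convex sets in $\mathbb{R}^k$ have no common point, then some $k+1$ or fewer of them have no common point.
- **Sign vectors.** Any $r$ affine functions on $\mathbb{R}^k$ realize at most $(2r+1)^k$ vectors of signs in $\{-,0,+\}^r$. In fixed dimension, those realized in a given rational polyhedron can be listed in polynomial time, by adding one function at a time and solving linear programs.
- **Integer hulls** (Hartmann 1989; Cook et al. 1992). In fixed dimension, the vertices of the convex hull of the integer points in an explicitly given rational polytope can be listed in polynomial time.
- **Dudley's theorem** (Dudley 1974). Let $K\subseteq[1,2]^k$ be non-empty, compact and convex, and let $0<\eta\le1$. There are $O(\eta^{-(k-1)/2})$ halfspaces containing $K$ whose intersection lies within Euclidean distance $\eta$ of $K$.

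By Helly's theorem, the requirement in Definition 1.1 holds automatically when $D(F)=\emptyset$. Our upper bounds on Helly numbers all use the next lemma.

**Lemma 2.3** *Let $F\subseteq\mathcal{L}_N$, and let $K_1,\dots,K_r\subseteq D$ be convex sets disjoint from $D(F)$. There is $F'\subseteq F$ with $|F'|\le dr$ such that $D(F')$ is disjoint from every $K_i$.*

*Proof.* For each $i$, apply Helly's theorem to the sets $\{y\in K_i:\ell(y)\ge0\}$ with $\ell\in F$. Take the union of the resulting subsets of $F$. $\square$

The following is an approximate version of the centerpoint theorem of Basu and Oertel (2017). Lists may contain repeated entries.

**Lemma 2.4** *Let $Y$ be a non-empty finite list of points of $D$, and let $t$ be the largest value of $g$ on $Y$. Let $E_j$ be the set of forms in $\mathcal{L}_N$ that cut off fewer than $j$ entries of $Y$. If $h=h_\epsilon(g,N)$ and $j=\lceil|Y|/h\rceil$, then $\mathrm{val}(E_j)\le(1+\epsilon)t$.*

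*Proof.* A set $F'\subseteq E_j$ with $|F'|\le h$ cuts off at most $h(j-1)<|Y|$ entries in total. Some entry therefore lies in $D(F')$, and $\mathrm{val}(F')\le t$. Now apply Definition 1.1 to $E_j$. $\square$

## 3 The Approximation Scheme

Fix rational numbers $\epsilon,\delta\ge0$. Let $N$ be any integer such that $D\subseteq[-N,N]^k$ and tests with bound $N$ can be performed in polynomial time, for instance the one from Lemma 2.2. Put

$$h=h_\epsilon(g,N),\qquad \alpha=(1+\epsilon)(1+\delta).$$

A *$\delta$-solver* takes an explicitly given non-empty rational polytope $R\subseteq D$ and returns a rational $y\in R$ with $g(y)\le(1+\delta)\inf_R g$. Condition (A) says that efficient solvers exist. In this section we assume only that a $\delta$-solver is available.

### 3.1 Formulation of the FPTAS

We first show how to handle an explicit list of points.

**Lemma 3.1** *Let $Y$ be a non-empty list of rational points of $D$, and let $t$ be the largest value of $g$ on $Y$. In polynomial time, with at most $|Y|$ calls to the solver and without knowing $h$, one can find $z\in D$ such that*

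(i) *$g(z)\le\alpha t$, and*

(ii) *every form in $\mathcal{L}_N$ that cuts off $z$ cuts off at least $|Y|/h$ entries of $Y$.*

*Proof.* The set $E_j$ of Lemma 2.4 can be exponentially large, so we first find a short description of $D(E_j)$.

Each $y\in Y$ defines a linear function $\ell\mapsto\ell(y)$ on $\mathbb{R}^d$. List the sign vectors of these functions. For each sign vector with fewer than $j$ negative entries, let $Y'$ consist of the entries with non-negative sign, and form the polytope

$$\{\ell\in[-N,N]^d:\ \ell(y)\ge0\text{ for all }y\in Y'\}.$$

The set $E_j$ is exactly the set of integer points in the union of these polytopes. List the vertices of their integer hulls. These vertices belong to $E_j$, and every member of $E_j$ is a convex combination of them. They therefore define $D(E_j)$.

For $j=1,\dots,|Y|$, call the solver on $D(E_j)$ if this polytope is non-empty. Return the answer $z$ for the largest $j$ whose answer satisfies (i). By Lemma 2.4, such a $j$ exists and is at least $|Y|/h$. A form in $\mathcal{L}_N$ that cuts off $z$ is not in $E_j$, which proves (ii). $\square$

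We say that a sequence of tests *settles* a point $y$ if one of them returns either a form that cuts off $y$, or a point $x\in P$ with $g(Ax)\le\alpha g(y)$.

**Lemma 3.2** *All entries of a non-empty list $Y$ of rational points of $D$ can be settled with at most $2h\ln|Y|+1$ tests, each preceded by one application of Lemma 3.1.*

*Proof.* Suppose that $r$ entries remain unsettled. Take the $\lceil r/2\rceil$ of them with the smallest values of $g$, and let $t$ be the largest of these values. Apply Lemma 3.1 to this sublist, and test the resulting point $z$.

If the test returns $x\in P$, then $g(Ax)\le\alpha t$. This settles all entries of value at least $t$, and there are at least $r/2$ of those. If the test returns a form, that form cuts off at least $r/(2h)$ entries. So after $q$ tests at most $|Y|(1-1/(2h))^q$ entries remain, and this is less than one when $q>2h\ln|Y|$. $\square$

Next we define the grid from which the lists are drawn. Put

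$$\Delta=d!\,N^d,\qquad U=8d,\qquad J=\lceil\log(4d\Delta^2)\rceil,\qquad N_1=(2^J+U)N.$$

The determinant of any $d$ forms in $\mathcal{L}_N$ has absolute value at most $\Delta$. The *comparison forms* of a set $F\subseteq\mathcal{L}_N$ are

$$\pm(2^j\ell-u\ell'),\qquad \ell,\ell'\in F,\quad j\in\{0,\dots,J\},\quad u\in\{0,\dots,U\}.$$

They belong to $\mathcal{L}_{N_1}$, and they include $\pm\ell$ for every $\ell\in F$. The *cell* of a point $y^*\in D$ is the polytope

$$C_F(y^*)=\{y\in D:\ \gamma(y)\ge0\text{ for every comparison form }\gamma\text{ with }\gamma(y^*)\ge0\}.$$

It contains $y^*$ and depends only on the signs of the comparison forms at $y^*$. Hence a non-empty $F$ has $O((|F|^2\log N)^k)$ cells, and they can be listed in polynomial time.

We will track the cell of a point that may be irrational. The next lemma provides an integer substitute for this point. It is used only in the analysis. Put $V=d!\,N_1^k$.

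**Lemma 3.3** *For every $y^*\in\mathbb{R}^k$ there is $v\in\mathbb{Z}^d$ with $\|v\|_\infty\le V$ such that, for every $\gamma\in\mathcal{L}_{N_1}$, the inner product $\gamma\cdot v$ has the same sign as $\gamma(y^*)$.*

*Proof.* Let $\Sigma$ be the set of vectors in $\mathbb{R}^d$ with the required signs. It contains $(1,y^*)$ and is the relative interior of a polyhedral cone. This cone is pointed, because the unit vectors belong to $\mathcal{L}_{N_1}$.

Each extreme ray of the cone satisfies $k$ linearly independent equations $\gamma\cdot v=0$ with $\gamma\in\mathcal{L}_{N_1}$. By Cramer's rule, it is generated by an integer vector with entries of absolute value at most $k!\,N_1^k$. The sum of a maximal linearly independent set of these generators has at most $d$ terms and lies in the relative interior $\Sigma$. $\square$

Define

$$T=\left\lfloor\log\left(\Delta\,(2\Delta dNV)^d\right)\right\rfloor+1=O(\log N).$$

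The central lemma says that valid cuts cannot keep cutting into the cell of a fixed point for $T$ rounds.

**Lemma 3.4** *Let $y^*\in D$, and let $F_0\subseteq F_1\subseteq\dots\subseteq F_T\subseteq\mathcal{L}_N$ consist of forms that are non-negative at $y^*$. Suppose that $F_0$ spans $\mathbb{R}^d$. Then for some $r<T$, every form in $F_{r+1}$ is non-negative on the whole cell $C_{F_r}(y^*)$.*

*Proof.* Take $v$ from Lemma 3.3. For $\ell\in F_T$, put

$$s(\ell)=\ell\cdot v\in\{0,1,\dots,dNV\},\qquad \hat s(\ell)=\max\{s(\ell),\,1/(2\Delta)\}.$$

Define the potential

$$\Phi_r=\max_{\ell_1,\dots,\ell_d\in F_r}\ \frac{|\det(\ell_1,\dots,\ell_d)|}{\hat s(\ell_1)\cdots\hat s(\ell_d)}.$$

Since $F_0$ spans $\mathbb{R}^d$, we have $(dNV)^{-d}\le\Phi_r\le\Delta(2\Delta)^d$. By the choice of $T$, the potential cannot double $T$ times. It therefore suffices to prove that $\Phi_{r+1}\ge2\Phi_r$ whenever some $\ell\in F_{r+1}$ cuts off some $y\in C_{F_r}(y^*)$.

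Let $\ell_1,\dots,\ell_d$ attain $\Phi_r$, and write $s_i=s(\ell_i)$. These forms are a basis, so

$$\ell=\sum_{i\in I}\lambda_i\ell_i$$

for a non-empty index set $I$ and non-zero coefficients $\lambda_i$. Cramer's rule gives $1/\Delta\le|\lambda_i|\le\Delta$.

Choose $b\in I$ with $s_b$ largest. If $s_b=0$, then every $\ell_i$ with $i\in I$ vanishes at $y^*$, and hence on the cell. This contradicts $\ell(y)<0$. Therefore $s_b\ge1$, and we may put $\rho_i=s_i/s_b\in[0,1]$ for $i\in I$.

We claim that

$$|\ell_i(y)-\rho_i\ell_b(y)|\le\left(\frac{2\rho_i}{U}+2^{-J}\right)\ell_b(y)\qquad\text{for all }i\in I.\tag{2}$$

Let $j$ be the largest integer in $\{0,\dots,J\}$ with $2^j\rho_i\le U$. Either $j=J$ or $2^{-j}<2\rho_i/U$. The integers $u^-=\lfloor2^j\rho_i\rfloor$ and $u^+=\lceil2^j\rho_i\rceil$ lie in $\{0,\dots,U\}$. So $2^j\ell_i-u^-\ell_b$ and $u^+\ell_b-2^j\ell_i$ are comparison forms of $F_r$.

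Both of these forms have a non-negative inner product with $v$. They are thus non-negative at $y^*$, and hence at $y$. Likewise $\ell_b(y)\ge0$. Consequently both $\ell_i(y)$ and $\rho_i\ell_b(y)$ lie between $2^{-j}u^-\ell_b(y)$ and $2^{-j}u^+\ell_b(y)$. Since $u^+-u^-\le1$, this proves (2).

From (2) we obtain

$$0>\ell(y)\ge\ell_b(y)\left[\sum_{i\in I}\lambda_i\rho_i-\sum_{i\in I}|\lambda_i|\left(\frac{2\rho_i}{U}+2^{-J}\right)\right].$$

As $\ell_b(y)\ge0$, the bracket is negative. Put $\mu=\max_{i\in I}|\lambda_i|s_i$. Then $\mu\ge s_b/\Delta$, so $|\lambda_i|s_b\le\Delta^2\mu$ for all $i\in I$. Multiplying the bracket by $s_b$ gives

$$s(\ell)<\sum_{i\in I}|\lambda_i|\left(\frac{2s_i}{U}+2^{-J}s_b\right)\le d\left(\frac2U+2^{-J}\Delta^2\right)\mu\le\frac\mu2.$$

Also $\mu\ge1/\Delta$, and so $\hat s(\ell)\le\mu/2$.

Let $i$ attain $\mu$. Then $s_i\ge1$, so $\hat s(\ell_i)=s_i$. Replacing $\ell_i$ by $\ell$ in the basis multiplies the quotient in the definition of the potential by

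$$\frac{|\lambda_i|\,s_i}{\hat s(\ell)}\ge2.$$

The new basis lies in $F_{r+1}$. Hence $\Phi_{r+1}\ge2\Phi_r$. $\square$

**Theorem 3.5** *Let $k$ be fixed, and let $g$ be any non-negative objective with a $\delta$-solver. There is a deterministic algorithm, which does not need to know $h=h_\epsilon(g,N)$, that returns $x\in P$ with*

$$g(Ax)\le(1+\epsilon)(1+\delta)^2\,\mathrm{OPT}$$

*after $O(h\log N\log(h\log N))$ tests. If the solver runs in time polynomial in $|g|$, the length of its input and a parameter $\tau$, then the algorithm runs in time polynomial in the input size, $h$ and $\tau$. In particular, problem* (1) *admits an FPTAS for every class of objectives that satisfies* (A) *and* (B).

*Proof.* Let $F_0$ consist of the $2k$ forms $N\pm y_i$. They span $\mathbb{R}^d$ and are non-negative on $D$. Run rounds $r=0,\dots,T-1$. In round $r$, call the solver on every cell of $F_r$, and settle the list of answers by Lemma 3.2. Obtain $F_{r+1}$ by adding to $F_r$ the forms returned by these tests. At the end, output the best point of $P$ returned by any test.

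Let $y^*$ be any point of $AP$. All forms in $F_T$ are non-negative at $y^*$. By Lemma 3.4, there is a round $r$ in which no returned form cuts off any point of $C_{F_r}(y^*)$. Let $y$ be the solver's answer for this cell, so that $g(y)\le(1+\delta)g(y^*)$. The point $y$ is settled in round $r$ without being cut off. Hence some test returns $x\in P$ with

$$g(Ax)\le\alpha g(y)\le(1+\epsilon)(1+\delta)^2g(y^*).$$

As $y^*\in AP$ was arbitrary, the approximation guarantee follows.

Let $q$ be the total number of tests. Every $F_r$ has at most $2k+q$ members, so every list has $O(((2k+q)^2\log N)^k)$ entries. Lemma 3.2 and $T=O(\log N)$ give

$$q=O\big(h\log N\cdot\log((2k+q)\log N)\big),$$

which implies $q=O(h\log N\log(h\log N))$.

For the running time, note that every cell is described by $D$ and polynomially many forms from $\mathcal{L}_{N_1}$. So the list entries have polynomial length. By Lemma 3.1, the tested points are then computed in polynomial time. Only forms from $\mathcal{L}_N$ are used to build the next round, so encoding lengths do not compound from round to round.

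Finally, suppose that (A) and (B) hold and that a ratio $1+\epsilon_0$ with $0<\epsilon_0\le1$ is wanted. Take $\epsilon=\delta=\epsilon_0/7$ and $\tau=1/\delta$. Then $(1+\epsilon)(1+\delta)^2\le1+\epsilon_0$, and $h$ is polynomially bounded by (B) and Lemma 2.2. $\square$

### 3.2 Outline of the FPTAS

The steps of the scheme are collected below.

1. Let $F$ consist of the forms $N\pm y_i$.
2. Repeat the following $T$ times.

   (a) List the cells of $F$, and call the solver on each. Let $Y$ be the list of answers.

   (b) While $Y$ is non-empty, apply Lemma 3.1 to the better half of $Y$, and test the resulting point. Record the returned point of $P$, or add the returned form to $F$. Delete the settled entries from $Y$.

3. Return the best recorded point.

Apart from the tests, all the geometric work takes place in dimension $k$ or $k+1$. This work is polynomial, but we have not tried to keep the degree small, and its bound is larger than the size of the grid of Mittal and Schulz. The gains are in the range of objectives and in the number of linear programs over $P$. The bound on that number depends neither on $\delta$ nor on the precision of the solver's answers.

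## 4 Applications of the Approximation Scheme

We now verify (A) and (B) for three classes. Throughout, $0<m<M$ are given rationals, $L=\lceil\log(M/m)\rceil$, the integer $c\ge1$ is given in unary, and $0<\epsilon\le1$. We repeatedly use the inequality $(1+\epsilon/(2c))^c\le1+\epsilon$.

### 4.1 Functions of Bounded Relative Variation

Let $D=[m,M]^k$, and suppose that

$$g(y')\le\lambda^cg(y)\quad\text{whenever }y,y'\in D,\ \lambda\ge1\text{ and }\lambda^{-1}y\le y'\le\lambda y.\tag{3}$$

Conditions 1 and 2 imply (3). Under Condition 3, suitable values of $m$ and $M$ are found by $2k$ linear programs. Condition (3) also allows non-monotone functions, such as quotients of polynomials with positive coefficients.

**Lemma 4.1** *Under* (3)*, $h_\epsilon(g,N)=O(L^{k-1}(c/\epsilon)^{(k-1)/2})$ for every $N$.*

*Proof.* Let $K=D(F)$ be non-empty. Split $[m,M]$ at $2m,4m,\dots$ into $L$ closed intervals. This divides $D$ into boxes $B_j$ with $j\in\{1,\dots,L\}^k$. Call a box *outer* if it misses $K$, and *mixed* if it meets $K$ but is not contained in $K$.

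Consider a column of boxes, obtained by fixing $j_1,\dots,j_{k-1}$. By convexity, the boxes of the column that meet $K$ are consecutive. So the union of all outer boxes is a union of at most $2L^{k-1}$ convex sets that miss $K$.

Next we count the mixed boxes. A mixed box $B_j$ contains a point that is cut off by some $\ell\in F$. Label the box with the vector $\sigma\in\{-1,1\}^k$ of signs of the linear coefficients of $\ell$, counting zero as positive. For every integer $t\ge1$, the form $\ell$ is negative on all of $B_{j-t\sigma}$, if that box exists. Hence each line of indices in direction $\sigma$ contains at most one mixed box with label $\sigma$. There are at most $kL^{k-1}$ such lines for each $\sigma$, and so at most $2^kkL^{k-1}$ mixed boxes.

For each mixed box $B$, scale the coordinates so that $B\subseteq[1,2]^k$, and apply Dudley's theorem to $K\cap B$ with $\eta=\epsilon/(2c)$. The part of $B$ outside any one of the resulting halfspaces is convex and misses $K$.

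In total we have $O(L^{k-1}\eta^{-(k-1)/2})$ convex sets that miss $K$. Let $F'$ be given by Lemma 2.3. A point $y\in D(F')$ lies in no outer box. If it is not in $K$, then it lies in a mixed box $B$, within scaled distance $\eta$ of a point $y'\in K\cap B$. The coordinates of $y$ and $y'$ then agree within a factor $1+\eta$. By (3), $\mathrm{val}(F)\le(1+\epsilon)g(y)$ in either case. $\square$

For a $\delta$-solver with $0<\delta\le1$, divide $D$ by a geometric grid of ratio $1+\delta/(2c)$. Take one point of $R$ from each box that meets $R$, and return the best. This is essentially the method of Mittal and Schulz, applied in dimension $k$. Theorem 3.5 now gives the following.

**Corollary 4.2** *For fixed $k$, problem* (1) *under* (3)*, and in particular under Conditions 1–3, admits an FPTAS that makes*

$$O\!\left(L^{k-1}(c/\epsilon)^{(k-1)/2}\,\log N\,\log\frac{2cL\log N}{\epsilon}\right)$$

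*tests.*

The factor $\log N$ is polynomial in the input size and independent of $\epsilon$, although it may be larger than $L$.

### 4.2 Bi-Linear Objectives

The scheme adapts to the individual objective. As an illustration, let

$$g(u,v,w)=w+\sum_{i=1}^r u_iv_i\qquad\text{on }D=[m,M]^{2r+1}.$$

A full geometric grid has on the order of $(L/\epsilon)^{2r+1}$ points.

**Corollary 4.3** *For this objective with $r$ fixed, $h_\epsilon(g,N)=O((L/\sqrt\epsilon)^r)$. The scheme of Corollary 4.2, without any change, therefore makes $O((L/\sqrt\epsilon)^r\log N\log(2L\log N/\epsilon))$ tests.*

*Proof.* We use a parametrization of products in the manner of Konno and Kuno (1992). For a positive vector $\theta$, the function

$$g_\theta=w+\tfrac14\sum_i(\theta_iu_i+v_i/\theta_i)^2$$

is convex and at least $g$. If $\theta_i=e^s\sqrt{v_i/u_i}$, then its $i$th term equals $u_iv_i\cosh^2s\le u_iv_ie^{s^2}$. This is at most $(1+\epsilon)u_iv_i$ when $|s|\le\sqrt{\epsilon/2}$. So there is a set of $O((L/\sqrt\epsilon)^r)$ vectors $\theta$ over which $\min_\theta g_\theta\le(1+\epsilon)g$ on $D$. Apply Lemma 2.3 to the convex sets $\{y\in D:g_\theta(y)<\mathrm{val}(F)\}$, which miss $D(F)$. $\square$

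### 4.3 Many Terms of Low Joint Rank

Consider

$$g(y)=G(\phi_1(y),\dots,\phi_p(y)),\tag{4}$$

where the number $p$ of terms is not fixed and $|g|\ge p$. Assume that $G:\mathbb{R}^p_+\to\mathbb{R}_+$ satisfies Conditions 1 and 2 with exponent $c$, and that each $\phi_i:D\to[m,M]$ has closed convex sublevel sets.

**Corollary 4.4** *For fixed $k$, an objective of the form* (4) *has $h_\epsilon(g,N)=O((pcL/\epsilon)^k)$. Suppose in addition that, given $i$ and a rational $t$, one can write $\{y\in D:\phi_i(y)\le t\}$ in polynomial time as the projection of an explicit rational polyhedron. Then problem* (1) *admits an FPTAS.*

*Proof.* Put $\lambda=1+\epsilon/(2c)$. Let $\mathcal{S}$ be the family of the $O(pcL/\epsilon)$ sets $\{y\in D:\phi_i(y)\le m\lambda^j\}$ with $1\le i\le p$ and $0\le j\le\lceil\log_\lambda(M/m)\rceil$. For a polytope $K\subseteq D$ and $\mathcal{T}\subseteq\mathcal{S}$, let $z(K,\mathcal{T})$ be the lexicographically least point of $K$ that lies in all members of $\mathcal{T}$, if there is one.

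We claim that for each $y\in K$ there is $\mathcal{T}$ with $|\mathcal{T}|\le k$ and $g(z(K,\mathcal{T}))\le(1+\epsilon)g(y)$. The argument is the standard lexicographic one from generalized linear programming (see Amenta 1994).

Let $\mathcal{S}_y$ consist of the members of $\mathcal{S}$ that contain $y$, and put $z=z(K,\mathcal{S}_y)$. Then $\phi_i(z)\le\lambda\phi_i(y)$ for all $i$, so $g(z)\le(1+\epsilon)g(y)$. The set $K^-$ of points of $K$ that are lexicographically smaller than $z$ is convex, and it misses the intersection of $\mathcal{S}_y$. By Helly's theorem, some $k+1$ or fewer of the sets in $\mathcal{S}_y\cup\{K^-\}$ have no common point. One of them is $K^-$, because all the others contain $z$. The rest form a family $\mathcal{T}$ with $z(K,\mathcal{T})=z$. This proves the claim.

Now let $D(F)\ne\emptyset$. For each $\mathcal{T}$ with $|\mathcal{T}|\le k$, consider the points of $D$ that lie in all members of $\mathcal{T}$ and are lexicographically smaller than $z(D(F),\mathcal{T})$. If that point does not exist, drop the last requirement. These sets are convex and miss $D(F)$. Lemma 2.3 gives $F'\subseteq F$ of size $O(|\mathcal{S}|^k)$ such that each existing point $z(D(F'),\mathcal{T})$ with $|\mathcal{T}|\le k$ equals $z(D(F),\mathcal{T})$. The claim with $K=D(F')$ then yields $\mathrm{val}(F)\le(1+\epsilon)\mathrm{val}(F')$.

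Under the additional assumption, each point $z(R,\mathcal{T})$ is computed by $k$ linear programs. The claim with $K=R$ gives (A), and Theorem 3.5 applies. $\square$

The terms $\phi_i$ may be ratios of positive affine functions of $y$. They may also be positive optimal values of linear minimization problems whose right-hand sides are affine in $y$, such as the scenario costs of a two-stage stochastic program. The function $G$ may be a sum, a product (with $c=p$), or a quantile (with $c=1$). A grid on the values of the terms has size exponential in $p$, whereas here only the joint rank $k$ has to be fixed. For this class, one could also bypass Theorem 3.5 and run the enumeration in the proof directly over $P$.

## 5 The Special Case of Quasi-Concave Objectives

A function $g$ is quasi-concave if all its superlevel sets are convex. Its value at a convex combination of finitely many points is then at least its least value at those points. This makes (A) automatic.

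**Theorem 5.1** *Let $k$ be fixed. There is an algorithm that, for every non-negative quasi-concave $g$ given by an evaluation oracle and every rational $\epsilon\ge0$, returns an extreme point $x$ of $P$ with $g(Ax)\le(1+\epsilon)\mathrm{OPT}$. With $N$ from Lemma 2.2, it runs in time polynomial in the input size and $h_\epsilon(g,N)$.*

*Proof.* The vertices of an explicit polytope in $\mathbb{R}^k$ can be listed in polynomial time, and returning the best one is a $0$-solver. Theorem 3.5 gives a $(1+\epsilon)$-approximate point of $P$. This point can be written as a convex combination of at most $n+1$ vertices of $P$ in oracle-polynomial time (Grötschel, Lovász, and Schrijver 1988, Theorem 6.5.11). By quasi-concavity, the best of these vertices is at least as good. $\square$

By Theorem 6.2 below, this algorithm is an FPTAS for every quasi-concave class that has one in our model. It does not need to be told why the Helly number is small.

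For example, let $g$ be a product of $p$ affine functions with values in $[m,M]$ on $D$. Then $g$ is log-concave, hence quasi-concave, and the first part of Corollary 4.4 bounds its Helly number. The algorithm runs in time polynomial in the input size, $p$, $L$ and $1/\epsilon$, although it knows neither the factors nor $p$, $m$ or $M$.

## 6 Inapproximability When the Helly Number Is Large

Our lower bounds use instances with $n=k$, $A$ the identity, and $P=D(F)\ne\emptyset$ for some $F\subseteq\mathcal{L}_N$. Fix an ordering that lists the inequalities of $D$ first and the members of $\mathcal{L}_N$ after them. The separation oracle returns the first inequality of $D$ or member of $F$ that the query violates.

For given $g$ and $N$, all these instances have the same explicit input and differ only in the oracle. On them, a test with bound $N$ is a single oracle call. So the next theorem and Theorem 3.5 count the same operation.

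**Theorem 6.1** *Let $g$ be any non-negative objective, let $\epsilon\ge0$, and suppose that $h=h_\epsilon(g,N)>k+1$. Consider an algorithm that may know $g$ completely and makes at most $q$ oracle calls on each of the above instances.*

(i) *If it is deterministic and always returns a $(1+\epsilon)$-approximate solution, then $q\ge h$.*

(ii) *If it is randomized and returns one with probability at least $2/3$ on each instance, then $q=\Omega(h/\log N)$.*

*Proof.* Since $h>k+1$, there is $F\subseteq\mathcal{L}_N$ for which no subset with fewer than $h$ members satisfies the inequality in Definition 1.1. By Helly's theorem, $D(F)\ne\emptyset$. Call $y\in D$ *low* if $(1+\epsilon)g(y)<\mathrm{val}(F)$. A subset of $F$ that cuts off all low points satisfies the inequality in Definition 1.1, so it has at least $h$ members.

For a low point $y$, put $F_y=\{\ell\in F:\ell(y)\ge0\}$. Consider a run on $D(F)$ in which no returned form cuts off $y$. With the same random bits, the run on $D(F_y)$ receives the same answers and produces the same output. This output cannot be correct for both instances. Indeed, if it lies in $D(F)$, then its value is at least

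$$\mathrm{val}(F)>(1+\epsilon)g(y)\ge(1+\epsilon)\mathrm{val}(F_y).$$

In case (i), the forms returned on $D(F)$ must therefore cut off every low point. Hence $q\ge h$.

In case (ii), a run on $D(F)$ fails to cut off a given low point $y$ with probability at most $1/3+1/3$. This event depends on $y$ only through $F_y$, and there are at most $(2|\mathcal{L}_N|+1)^k=N^{O(1)}$ distinct sets $F_y$. By the union bound, $O(\log N)$ independent runs together cut off all low points with positive probability. Hence $h=O(q\log N)$. $\square$

This completes the characterization.

**Theorem 6.2** *Let $k$ be fixed, and consider any class of non-negative objectives in the model of Section 1. Problem* (1)*, with $P$ accessible only through a separation oracle, admits an FPTAS for this class if and only if* (A) *and* (B) *hold. If* (B) *fails, there is no randomized FPTAS either.*

*Proof.* Sufficiency is Theorem 3.5. Condition (A) is necessary because an explicit polytope in $\mathbb{R}^k$ has a polynomial time separation oracle.

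The instances of Theorem 6.1 have input size polynomial in $|g|$ and $\log N$. A deterministic or randomized FPTAS therefore makes a number $q$ of calls on them that is polynomial in $|g|$, $\log N$ and $1/\epsilon$. By Theorem 6.1, $h_\epsilon(g,N)$ is either $k+1$ or $O(q\log N)$. This is (B). $\square$

We finish with two explicit lower bounds on Helly numbers. Both use the following consequence of Lemma 2.4 and compactness. Suppose that $g$ is continuous and at most $t$ on a non-empty list $Y$. Then there is $z\in D$ with $g(z)\le(1+\epsilon)t$ such that every form in $\mathcal{L}_N$ that cuts off $z$ cuts off at least $|Y|/h_\epsilon(g,N)$ entries of $Y$.

The first bound shows that the exponent of $1/\epsilon$ in Corollary 4.2 cannot be lowered.

**Proposition 6.3** *Let $k\ge2$, and let $g(y)=y_1\cdots y_k$ on $D=[2^{-k},2]^k$. For an integer $r\ge1$, put $\epsilon=r^{-2}$ and $N=(2^k+3k+1)r^2$. Then $h_\epsilon(g,N)=\Omega(\epsilon^{-(k-1)/2})$.*

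*Proof.* Let $Y$ consist of the $(r+1)^{k-1}$ points with $y_1,\dots,y_{k-1}\in\{1,1+1/r,\dots,2\}$ and $g(y)=1$. Take $z$ as above, with $g(z)\le1+\epsilon$. Put

$$w_i=\lceil r^2/z_i\rceil,\qquad \ell(y)=w^Ty-\lfloor w^Tz\rfloor-1.$$

We have $w_i\le2^kr^2$ and $w^Tz\le kr^2+2k$. So $\ell\in\mathcal{L}_N$, and $\ell$ cuts off $z$.

Suppose that $\ell$ cuts off $y\in Y$, and put $u_i=y_i/z_i$. Then $\sum_iu_i<k+(2k+1)\epsilon$, while $\sum_i\ln u_i=-\ln g(z)\ge-\epsilon$. Using $\ln u\le2(\sqrt u-1)$, we get

$$\sum_i(\sqrt{u_i}-1)^2\le\sum_i(u_i-1-\ln u_i)<(2k+2)\epsilon.$$

Thus $|y_i-z_i|=O(1/r)$ for all $i$, which holds for only $O(1)$ points of $Y$. Hence $|Y|/h_\epsilon(g,N)=O(1)$. $\square$

The second bound gives an objective with an exponential Helly number. It is an oracle counterpart of the hardness result of Pardalos and Vavasis (1991).

**Proposition 6.4** *For an integer $r\ge2$, let $g(y)=\max\{0,y_2-y_1^2\}$ on $D=[0,r]\times[0,r^2]$. Then $h_\epsilon(g,r^2)\ge r+1$ for every $\epsilon\ge0$.*

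*Proof.* Let $Y=\{(j,j^2):j=0,\dots,r\}$, on which $g$ vanishes. Take $z$ as above, so that $z_2\le z_1^2$. With $i=\lfloor z_1\rfloor$, put

$$\ell(y)=y_2-2iy_1+i^2-1.$$

This form is in $\mathcal{L}_{r^2}$, and $\ell(z)\le(z_1-i)^2-1<0$. At $(j,j^2)$ it equals $(j-i)^2-1$, so it cuts off only one point of $Y$. $\square$

These functions are quasi-concave and have size $O(\log r)$, so they satisfy (A) but not (B). Conversely, for $k=1$ every objective has Helly number 2, because an interval is determined by two constraints. But (A) fails for the functions on $[0,2^s]$, given by an evaluation oracle, that equal 1 at one unknown integer and 2 elsewhere. So neither condition can be omitted from Theorem 6.2.
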